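# Extrapolating Mean-Square Stability Across Noise Covariances: An Exact Condition for Loops with Repeated Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable, strictly causal, discrete-time linear system is placed in feedback with $m$ temporally independent, mutually correlated gains, each of which may be repeated on any number of channels. Suppose we know only that the loop is mean-square stable for every noise covariance in a compact set $\mathcal K$. We determine exactly the other covariances for which it must be stable. Up to an arbitrarily small regularization, they are those dominated by the innovation covariance of a spectral density with values in $\mathcal K$. This also characterizes the positive functions on the positive definite cone that are locally uniform limits of spectral radii of loop gain operators. For two positive definite covariances, the condition reduces to matrix geometric means. For three, it can improve on all iterated geometric means by an arbitrarily large factor. For finite sets of positive definite covariances, generalized eigenvalue problems approximate the best bound, and we give their rate of convergence.

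## I. Introduction

Conditions for the Mean-Square Stability (MSS) of systems with multiplicative noise usually take both the system and the noise covariance as given. Often the situation is different. A system is known to be stable in several noise environments, no reliable model of it is available, and it has to operate in a new environment. This paper determines what can be concluded in that situation.

We state the problem before reviewing earlier work. Let $\gamma(t)\in\mathbb R^m$ be zero-mean and temporally independent, with constant covariance $\Gamma$. A Linear Time Invariant (LTI) system $\mathcal M$ is in feedback with a diagonal matrix of these gains, in which each gain may appear several times. This is the input-output form of

$$x(t+1)=\big(A_0+\gamma_1(t)A_1+\cdots+\gamma_m(t)A_m\big)x(t),\tag{1}$$

where $A_0$ is stable, and the state dimension and the ranks of the $A_i$ are unrestricted. Bamieh and Filo [1] showed that MSS is equivalent to $\varrho(\Gamma)<1$, where $\varrho(\Gamma)$ is the spectral radius of their *loop gain operator*. Our question concerns its dependence on $\Gamma$.

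*If $\varrho<1$ on a set $\mathcal K$ of covariances, for which $\Gamma_0$ does $\varrho(\Gamma_0)<1$ follow, whatever the system?*

Covariances dominated by a member of $\mathcal K$ qualify. Convex combinations need not: two gains in series have $\varrho(\Gamma)$ proportional to $\sqrt{\Gamma_{11}\Gamma_{22}}$, which vanishes when either gain is switched off.

The criterion of [1] extends those for uncorrelated gains [2], [3]. Further work treats continuous time [4], stabilizability [5], and stability radii [6]. These are tests for a specified system. For uncorrelated gains, a system-independent rule follows from Kingman's theorem [7], which says that $\log\varrho$ is convex in the logarithms of the variances.

The closest results come from quantum hypothesis testing. Building on [8], Frenkel, Mosonyi, Vrana and Weiner [9] study the matrices $\Gamma_0$ at which every function $\operatorname{tr}(Q\Gamma^{\otimes k})$, $Q\ge0$, is bounded by its maximum over a given family. They show that weighted geometric means are optimal for commuting families and for pairs. We will see that these functions are powers of loop gains, so those two cases of our answer are theirs in another language. To our knowledge, the general case has not been characterized, and geometric means turn out not to suffice for it.

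The general answer involves spectral factorization. Arrange members of $\mathcal K$ around the unit circle to form a piecewise constant function $S$, for now positive definite. Factor it as $S=WW^*$ with $W$ and $W^{-1}$ bounded and analytic in the disk. The matrix $\Sigma(S):=W(0)W(0)^*$ is the *innovation covariance* of $S$. Every loop satisfies

$$\log\varrho\big(\Sigma(S)\big)\le\frac1{2\pi}\int_0^{2\pi}\log\varrho\big(S(\theta)\big)\,d\theta.\tag{2}$$

Our main result is that (2), together with monotonicity and continuity, yields *every* valid extrapolation from a compact set. This converse needs loops with arbitrarily many repetitions of the gains. The noise remains white throughout, and $S$ serves only as a certificate.

Inequality (2) rests on classical ideas: subharmonicity of the spectral radius [10], its relation to geodesic convexity [11], and the use of spectral factors [12] in complex interpolation [13]. For the converse, we turn polynomials into feedback loops and apply Poletsky's description of polynomial hulls [14].

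Section II collects preliminaries, and Section III proves the main results. Section IV examines sets of two, three and four covariances, and the case of fixed variances. Section V treats computations, and Section VI concludes. Two technical proofs are in the Appendix.

## II. Preliminaries and Basic Results

### Notation Summary

The real $m\times m$ positive semidefinite and positive definite matrices are denoted by $\mathbb S_+$ and $\mathbb S_{++}$. Inequalities between Hermitian matrices refer to the semidefinite order. The symbol $\oint$ denotes the average over the unit circle. A *step function* is constant on each of finitely many arcs that partition the circle. The $k$-fold Kronecker power is written $\Gamma^{\otimes k}$.

### A. The Loop Gain as a Function of the Covariance

**Definition 1.** A *loop* consists of a real, strictly causal $n\times n$ LTI system $\mathcal M$ with finite $H^2$ norm, and an assignment of one of $\gamma_1,\dots,\gamma_m$ to each of its $n$ channels. The number $n$ is arbitrary. The loop is *FIR* if the impulse response $\{M_t\}$ has finite length.

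Let $E_i$ be the diagonal projection onto the channels assigned to $\gamma_i$. The loop gain operator of [1] is then

$$\mathbb L_\Gamma(X)=\sum_{i,j=1}^m\Gamma_{ij}\,E_i\Big(\sum_{t\ge1}M_tXM_t^*\Big)E_j .$$

We call its spectral radius $\varrho(\Gamma)$ the *loop gain*. By [1, Thm. III.2], the loop is MSS if and only if $\varrho(\Gamma)<1$.

Physical covariances are real, but we use the same formula for complex Hermitian $\Gamma\ge0$. If $\Gamma=GG^*$, then

$$\mathbb L_\Gamma(X)=\sum_{r,t}A_{r,t}(G)\,X\,A_{r,t}(G)^*,\qquad A_{r,t}(G):=\sum_iG_{ir}E_iM_t.\tag{3}$$

Thus $\mathbb L_\Gamma$ preserves the semidefinite order. Consequently $\varrho(\Gamma)$ is one of its eigenvalues [1, Sec. II], and

$$\varrho(\Gamma)=\lim_{k\to\infty}\big(\operatorname{tr}\mathbb L_\Gamma^k(I)\big)^{1/k}.\tag{4}$$

Since $\mathbb L_\Gamma$ is linear in $\Gamma$, the loop gain is continuous, homogeneous of degree one, and monotone in $\Gamma$. Scaling $\mathcal M$ multiplies $\varrho$ by an arbitrary positive constant. By (4), the gain of a direct sum of loops is the maximum of their gains.

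### B. Innovation Covariances

Let $S$ be a measurable Hermitian matrix function on the circle with $aI\le S\le bI$ for some $a,b>0$. By the Wiener–Masani theorem [12], $S=WW^*$ almost everywhere, where $W$ and $W^{-1}$ are bounded and analytic in the unit disk. Set $\Sigma(S):=W(0)W(0)^*$. This is the one-step prediction error covariance of a process with spectral density $S$. It may be complex even when $S$ is real.

If $G$ is bounded and analytic in the disk, then

$$GG^*\le S\ \text{a.e. on the circle}\quad\Longrightarrow\quad G(0)G(0)^*\le\Sigma(S).\tag{5}$$

Indeed, $W^{-1}G$ is a contraction on the circle, and hence at the origin. It follows that $\Sigma$ is well defined and monotone. If $\omega$ is a positive scalar step function, multiplying $W$ by the spectral factor of $\omega$ gives

$$\Sigma(\omega S)=\exp\Big(\oint\log\omega\Big)\,\Sigma(S).\tag{6}$$

### C. Polynomial Hulls

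The *polynomial hull* $\widehat K$ of a compact set $K\subset\mathbb C^d$ consists of the points $a$ such that $|p(a)|\le\max_K|p|$ for every complex polynomial $p$.

**Theorem II.1** (Poletsky [14]; see also [15]). *Let $B$ be an open ball containing $K$, and let $a\in\widehat K$. For every open set $O\supset K$ and every $\epsilon>0$, there is a map $g$ from the closed unit disk into $B$, analytic in a neighborhood of the disk, such that $g(0)=a$ and $\{\theta:g(e^{i\theta})\notin O\}$ has normalized measure less than $\epsilon$.*

## III. Extrapolation Conditions

We first establish the inequality obeyed by all loops. We then construct enough loops to show that nothing more can be deduced.

### A. An Inequality for the Loop Gain

**Lemma III.1.** *For every loop and every bounded analytic $m\times m$ matrix function $G$ on the unit disk,*

$$\log\varrho\big(G(0)G(0)^*\big)\le\oint\log\varrho(GG^*).$$

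*In particular, (2) holds for every $S$ as in Section II-B.*

*Proof.* Let $P_k(G)$ list the entries of all products of $k$ of the matrices $A_{r,t}(G)$. It is a polynomial in the entries of $G$ with coefficients in $\ell^2$. By (3),

$$\operatorname{tr}\mathbb L_{GG^*}^k(I)=\|P_k(G)\|^2.$$

The functions $u_k(z):=k^{-1}\log\|P_k(G(z))\|^2$ are therefore subharmonic or identically $-\infty$. They are bounded above uniformly in $k$ and $z$. The mean value inequality on circles of radius tending to one, with Fatou's lemma, gives $u_k(0)\le\oint u_k$. Now let $k\to\infty$, using (4) and Fatou's lemma again. ∎

### B. Loops with Prescribed Gain

**Lemma III.2.** *For every $k\ge1$ and every real $m^k\times m^k$ matrix $Q\ge0$, there is an FIR loop with*

$$\varrho(\Gamma)^k=\operatorname{tr}\big(Q\,\Gamma^{\otimes k}\big)\qquad\text{for all }\Gamma\ge0.$$

*Proof.* Write $Q=\sum_{s=1}^ra_sa_s^*$ with real vectors $a_s$. Take one channel for each word of length $1,\dots,k$ in the letters $1,\dots,m$, and assign it the gain given by its last letter. Let $u^{(k)}$ collect the inputs of the channels of length $k$. Define $y=\mathcal Mu$ by

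$$y_{wi}(t)=u_w(t-1)\quad(1\le|w|<k),\qquad y_i(t)=\sum_{s=1}^ra_s^*u^{(k)}(t-s).$$

Consider matrices that are block diagonal with respect to word length. On these, the loop gain operator acts by

$$(X_1,\dots,X_k)\ \longmapsto\ \big(\operatorname{tr}(QX_k)\,\Gamma,\ X_1\otimes\Gamma,\ \dots,\ X_{k-1}\otimes\Gamma\big).$$

After $k$ applications, the $j$th block is a multiple of $\Gamma^{\otimes j}$. On matrices of that form, $\mathbb L_\Gamma^k$ is multiplication by $\operatorname{tr}(Q\Gamma^{\otimes k})$. This number is thus an eigenvalue of $\mathbb L_\Gamma^k$, so it is at most $\varrho(\Gamma)^k$. The reverse inequality follows from (4), since $I$ is block diagonal. ∎

For example, take $k=m$ and $Q=aa^*$, with $a$ a totally antisymmetric unit tensor. This gives a loop with

$$\varrho(\Gamma)=(\det\Gamma)^{1/m}.\tag{7}$$

More generally, these loops imitate any homogeneous polynomial in a square root of $\Gamma$. The following lemma is proved in Appendix A.

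**Lemma III.3.** *Let $p$ be a homogeneous complex polynomial of degree $k\ge1$ on $\mathbb C^{m\times m}$. There is a real $Q\ge0$ such that, whenever $\Gamma=GG^*$ is real,*

$$(k+1)^{-m^2}|p(G)|^2\ \le\ \operatorname{tr}\big(Q\,\Gamma^{\otimes k}\big)\ \le\ \max_{U\ \mathrm{unitary}}|p(GU)|^2.$$

### C. The General Condition

**Definition 2.** Let $\mathcal K\subset\mathbb S_{++}$ be nonempty and compact, and let $\Gamma_0\in\mathbb S_+$. The *extrapolation constant* $c_{\mathcal K}(\Gamma_0)$ is the least $c\ge0$ such that every loop satisfies $\varrho(\Gamma_0)\le c\max_{\mathcal K}\varrho$.

The constant is finite by monotonicity. Its reciprocal is the largest multiple of $\Gamma_0$ at which stability is guaranteed by stability on $\mathcal K$.

**Theorem III.4.** *For $\mathcal K$ and $\Gamma_0$ as in Definition 2,*

$$c_{\mathcal K}(\Gamma_0)=\inf\big\{c>0:\ \Gamma_0\le c\,\Sigma(S)\ \text{for some step function }S\text{ with values in }\mathcal K\big\}.$$

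*The constant is unchanged if only FIR loops are allowed.*

*Proof.* If $\Gamma_0\le c\,\Sigma(S)$, then monotonicity and (2) give $\varrho(\Gamma_0)\le c\max_{\mathcal K}\varrho$ for every loop.

For the converse, by rescaling $\Gamma_0$, it suffices to assume that

$$\varrho(\Gamma_0)\le\max_{\mathcal K}\varrho\quad\text{for every FIR loop}\tag{8}$$

and to show that the infimum is at most one. Define

$$G_0:=\Gamma_0^{1/2},\qquad K:=\{G\in\mathbb C^{m\times m}:GG^*\in\mathcal K\}.$$

The set $K$ is compact and invariant under right multiplication by unitary matrices.

*Step 1: $G_0\in\widehat K$.* Let $p$ be homogeneous of degree $k\ge1$, and take $Q$ from Lemma III.3. Applying (8) to the loop of Lemma III.2 gives

$$(k+1)^{-m^2}|p(G_0)|^2\le\operatorname{tr}(Q\Gamma_0^{\otimes k})\le\max_{\Gamma\in\mathcal K}\operatorname{tr}(Q\Gamma^{\otimes k})\le\max_K|p|^2.$$

Now let $p$ be any polynomial of degree $k$. Its homogeneous parts are the Fourier coefficients of $\theta\mapsto p(e^{i\theta}G)$, so each is bounded on $K$ by $\max_K|p|$. Hence

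$$|p(G_0)|\le(k+1)^{1+m^2/2}\max_K|p|.$$

Apply this to $p^j$, take $j$th roots, and let $j\to\infty$. The prefactor tends to one, so $G_0\in\widehat K$.

*Step 2: construction of $S$.* Fix an open ball $B\supset K$. Choose $b\ge1$ such that $GG^*\le b\Gamma$ for all $G\in B$ and $\Gamma\in\mathcal K$. For $\epsilon>0$, the set

$$O:=\{G:\ GG^*<(1+\epsilon)\Gamma\ \text{for some }\Gamma\in\mathcal K\}$$

is open and contains $K$. Let $g$ be given by Theorem II.1, with $g(0)=G_0$.

The subset of the circle on which $g\in O$ is open. It therefore contains finitely many closed arcs of total measure at least $1-\epsilon$. By compactness, these can be subdivided so that, on each piece, one $\Gamma\in\mathcal K$ satisfies $gg^*\le(1+\epsilon)\Gamma$. Let $S$ take that value on the piece, and any fixed value in $\mathcal K$ elsewhere.

Then $gg^*\le\omega S$, where $\omega=1+\epsilon$ on the arcs and $\omega=b$ elsewhere. By (5) and (6),

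$$\Gamma_0\le\Sigma(\omega S)\le(1+\epsilon)\,b^{\epsilon}\,\Sigma(S).$$

Since $b$ does not depend on $\epsilon$, the infimum is at most one. ∎

We can now answer the question in the Introduction. Singular covariances, such as those of perfectly correlated gains, are allowed.

**Theorem III.5.** *Let $\mathcal K\subset\mathbb S_+$ be nonempty and compact, and let $\Gamma_0\in\mathbb S_+$. Every loop of Definition 1 that is MSS for all covariances in $\mathcal K$ is also MSS for $\Gamma_0$ if and only if, for each $\epsilon>0$, there is a step function $S$ with values in $\mathcal K$ such that*

$$\Gamma_0\le\Sigma(S+\epsilon I).$$

*Proof.* "*if*") Suppose $\varrho<1$ on $\mathcal K$. By continuity and compactness, $\max_{\mathcal K+\epsilon I}\varrho<1$ for some $\epsilon>0$. Applying (2) to $S+\epsilon I$ gives $\varrho(\Gamma_0)<1$.

"*only if*") Put $\mathcal K':=\mathcal K+\frac\epsilon2I$. Since loops can be rescaled, the hypothesis implies that $\varrho(\Gamma_0)\le\max_{\mathcal K}\varrho\le\max_{\mathcal K'}\varrho$ for every loop. Thus $c_{\mathcal K'}(\Gamma_0)\le1$. Choose $\delta>0$ such that $(1+\delta)(\Gamma+\frac\epsilon2I)\le\Gamma+\epsilon I$ on $\mathcal K$. Theorem III.4 provides $S$ with

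$$\Gamma_0\le(1+\delta)\,\Sigma\big(S+\tfrac\epsilon2I\big)\le\Sigma(S+\epsilon I).\qquad∎$$

Theorem III.4 also identifies the possible shapes of the loop gain.

**Corollary III.6.** *A function $f:\mathbb S_{++}\to(0,\infty)$ is a locally uniform limit of loop gains if and only if it is homogeneous of degree one and*

$$\Gamma_0\le\Sigma(S)\quad\Longrightarrow\quad f(\Gamma_0)\le\max_\theta f(S(\theta))\tag{9}$$

*for all $\Gamma_0\in\mathbb S_{++}$ and all step functions $S$ with values in $\mathbb S_{++}$.*

*Proof.* "*if*") Taking $S$ constant shows that $f$ is monotone. With homogeneity, this makes it continuous. Fix a compact set $\mathcal C\subset\mathbb S_{++}$ and put $\mathcal K:=\{\Gamma/f(\Gamma):\Gamma\in\mathcal C\}$.

If $\Gamma_0\in\mathcal K$ and $\Gamma_0\le c\,\Sigma(S)$ with $S$ valued in $\mathcal K$, then (9) gives $c\ge1$. By Theorem III.4, for any $\epsilon>0$ some loop has $\max_{\mathcal K}\varrho=1$ and $\varrho>1-\epsilon$ near $\Gamma_0$. Cover $\mathcal K$ by finitely many such neighborhoods. The direct sum of the corresponding loops satisfies $(1-\epsilon)f\le\varrho\le f$ on $\mathcal C$.

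"*only if*") Loop gains have both properties, and both pass to limits. ∎

## IV. Special Structures

We first recover the known cases. We then show how much more three or four covariances can imply, and finally consider gains whose variances are fixed.

### A. Uncorrelated Gains and Pairs of Covariances

Suppose $S=V\operatorname{Diag}(s_1,\dots,s_m)V^*$ with $V$ constant and invertible. The factorization then separates into scalar ones, and

$$\Sigma(S)=V\operatorname{Diag}\big(e^{\oint\log s_1},\dots,e^{\oint\log s_m}\big)V^*.$$

For $V=I$, inequality (2) is Kingman's log-convexity.

Any two positive definite matrices can be written as $\Gamma_1=VV^*$ and $\Gamma_2=VDV^*$ with $D$ diagonal. If $S$ equals $\Gamma_2$ on a fraction $s$ of the circle and $\Gamma_1$ elsewhere, then $\Sigma(S)=VD^sV^*$. This is the weighted geometric mean $\Gamma_1\#_s\Gamma_2$ [16]. Therefore

$$\varrho(\Gamma_1\#_s\Gamma_2)\le\varrho(\Gamma_1)^{1-s}\varrho(\Gamma_2)^s,\qquad 0<s<1,\tag{10}$$

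so the positive definite part of the MSS region is geodesically convex. In both cases Theorem III.4 says that geometric means are optimal, in agreement with [9].

### B. Three Covariances

One might expect the general answer to follow by iterating (10). This fails already for $m=2$. Consider

$$\mathcal K_T:=\left\{\begin{bmatrix}T&0\\0&T^{-1}\end{bmatrix},\ \begin{bmatrix}T^{-1}&0\\0&T\end{bmatrix},\ \begin{bmatrix}T+T^{-1}&T\\T&T\end{bmatrix}\right\}.$$

All three matrices have determinant one, and none has a negative correlation.

**Theorem IV.1.** *For each real $2\times2$ matrix $\Gamma_0>0$ there is a constant $C$ such that, for all sufficiently large $T$,*

$$\sqrt{\det\Gamma_0}\ \le\ c_{\mathcal K_T}(\Gamma_0)\ \le\ \Big(1+\frac C{\sqrt{\log T}}\Big)\sqrt{\det\Gamma_0}.$$

*Proof.* The lower bound follows from (7). For the upper bound, assume $\det\Gamma_0=1$ and take a loop with $\max_{\mathcal K_T}\varrho\le1$.

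Every Hermitian positive definite matrix of determinant one has the form

$$\Gamma(x,h):=N_x\operatorname{Diag}(h,h^{-1})N_x^*,\qquad N_x:=\begin{bmatrix}1&x\\0&1\end{bmatrix},$$

with $x\in\mathbb C$ and $h>0$. With $D=\operatorname{Diag}(h^{1/2},h^{-1/2})$ we have $N_xD=N_{x'}DN_{(x-x')/h}$, and therefore

$$\Gamma(x,h)\le\big(1+|x-x'|/h\big)^2\,\Gamma(x',h).\tag{11}$$

The members of $\mathcal K_T$ are $\Gamma(0,T)$, $\Gamma(0,T^{-1})$ and $\Gamma(1,T^{-1})$. By (11), $\varrho(\Gamma(1,T))\le(1+T^{-1})^2$. Then (10) gives

$$\varrho(\Gamma(x',h))\le(1+T^{-1})^2\qquad\text{for }x'\in\{0,1\},\quad T^{-1}\le h\le T.\tag{12}$$

We construct an analytic disk centered at $\Gamma_0$ whose boundary stays close to these two segments. Let $x(w):=\frac12\operatorname{erfc}(w)$, an entire function with $x(w)+x(-w)=1$. This identity and the asymptotic expansion of $\operatorname{erfc}$ in the closed right half-plane [17, §7.12] give

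$$\min\{|x(w)|,\,|x(w)-1|\}\le C_0\,\frac{|e^{-w^2}|}{|w|},\qquad|w|\ge1.\tag{13}$$

The function $x$ takes every complex value. Indeed, $x(0)=\frac12$, and if it omitted some $a\ne\frac12$ it would also omit $1-a$, contrary to Picard's theorem. We can thus write $\Gamma_0=\Gamma(x(w_0),h_0)$. Define the entire functions

$$\eta(w):=\sqrt{h_0}\,e^{(w_0^2-w^2)/2},\qquad G(w):=N_{x(w)}\operatorname{Diag}\big(\eta(w),\eta(w)^{-1}\big).$$

Then $GG^*=\Gamma(x,|\eta|^2)$, which equals $\Gamma_0$ at $w_0$.

Put $R:=\frac12\sqrt{\log T}$. For large $T$, on the circle $|w-w_0|=R$,

$$\big|\log|\eta|^2\big|\le|\log h_0|+R^2+2R|w_0|\le\log T.$$

On the same circle, (13) gives $|x-x'|/|\eta|^2\le C_1/R$ for one of $x'=0,1$, where $C_1$ depends only on $\Gamma_0$. By (11) and (12),

$$\varrho(GG^*)\le(1+C_1/R)^2(1+T^{-1})^2$$

on the circle. Lemma III.1 gives the same bound at its center. ∎

To compare this with geometric means, let $\mathcal D$ be the set of real positive definite matrices with determinant one and $\Gamma_{12}\ge0$. It contains $\mathcal K_T$. It is also closed under weighted geometric means. To see this, apply a congruence to the identity

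$$\operatorname{Diag}(e^{s\delta},e^{-s\delta})=\frac{\sinh((1-s)\delta)}{\sinh\delta}\,I+\frac{\sinh(s\delta)}{\sinh\delta}\operatorname{Diag}(e^{\delta},e^{-\delta}),$$

whose coefficients are nonnegative. Now take $\tau>0$ and

$$\Gamma_0=\begin{bmatrix}\cosh\tau&-\sinh\tau\\-\sinh\tau&\cosh\tau\end{bmatrix},\qquad v=\begin{bmatrix}1\\-1\end{bmatrix}.$$

If $\Gamma_0\le c\,\Gamma$ for some $\Gamma\in\mathcal D$, then

$$2\le\Gamma_{11}+\Gamma_{22}+2\Gamma_{12}=v^*\Gamma^{-1}v\le c\,v^*\Gamma_0^{-1}v=2ce^{-\tau}.$$

*Iterated geometric means therefore never certify a constant below $e^\tau$, whereas the true constant tends to one as $T\to\infty$.* Since $\tau$ is arbitrary, the gap is unbounded.

### C. Four Covariances in Any Dimension

By (7), stability at covariances of determinant one never implies stability at a covariance of larger determinant. Four suitable covariances approach this limit, however many gains there are.

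**Theorem IV.2.** *Let $m\ge2$, and let $H_1,H_2$ be real symmetric traceless matrices that generate the Lie algebra $\mathfrak{sl}_m(\mathbb R)$. Put $\mathcal H_T:=\{e^{\pm TH_1},e^{\pm TH_2}\}$. Then, for every $\Gamma_0\in\mathbb S_{++}$,*

$$\lim_{T\to\infty}c_{\mathcal H_T}(\Gamma_0)=(\det\Gamma_0)^{1/m}.$$

For instance, take $H_1$ diagonal with all differences $(H_1)_{ii}-(H_1)_{jj}$, $i\ne j$, distinct, and $H_2=\mathbf 1\mathbf 1^*-I$.

*Proof.* The lower bound is (7). For the upper bound, take any $T_j\to\infty$ and any loop gains $\varrho_j$ that are at most one on $\mathcal H_{T_j}$. By (10), $\varrho_j(e^{sH_i})\le1$ for $|s|\le T_j$. In particular $\varrho_j(I)\le1$, so $\varrho_j(\Gamma)\le\|\Gamma\|$.

Monotonicity and homogeneity now make the $\varrho_j$ locally equicontinuous on the Hermitian positive definite cone. It suffices to show that every subsequential limit $f$ satisfies $f(\Gamma_0)\le(\det\Gamma_0)^{1/m}$.

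Fix $\Gamma>0$. By Lemma III.1 and Jensen's inequality, $w\mapsto\varrho_j(e^{wH_i}\Gamma e^{\bar wH_i})$ is subharmonic on $\mathbb C$. The same holds for the limit $f$, and

$$f\big(e^{wH_i}\Gamma e^{\bar wH_i}\big)\le\|\Gamma\|\,f\big(e^{2\operatorname{Re}(w)H_i}\big)\le\|\Gamma\|.$$

A subharmonic function on $\mathbb C$ that is bounded above is constant. Hence the closed subgroup of those $g\in SL_m(\mathbb R)$ with $f(g\Gamma g^*)=f(\Gamma)$ for all $\Gamma$ has $H_1$ and $H_2$ in its Lie algebra. It is therefore all of $SL_m(\mathbb R)$. Thus $f(\Gamma_0)=(\det\Gamma_0)^{1/m}f(I)$, and $f(I)\le1$. ∎

### D. Fixed Variances

The preceding results trade variances against correlations. When only the correlations vary, the MSS region can have almost any shape. Let $\mathcal E$ be the set of matrices in $\mathbb S_+$ with unit diagonal.

**Theorem IV.3.** *A subset of $\mathcal E$ equals $\{\Gamma\in\mathcal E:\varrho(\Gamma)<1\}$ for some loop if and only if it is defined in $\mathcal E$ by finitely many simultaneous strict real polynomial inequalities.*

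*Proof.* "*if*") Using direct sums, it is enough to treat one inequality $p(\Gamma)>0$. Since $\operatorname{tr}\Gamma=m$ on $\mathcal E$, we may take $p$ homogeneous of some degree $k\ge1$. Then $p(\Gamma)=\operatorname{tr}(R\Gamma^{\otimes k})$ with $R$ real symmetric. For small $\epsilon>0$, the matrix $Q:=m^{-k}I-\epsilon R$ is positive semidefinite. Lemma III.2 gives a loop with $\varrho^k=1-\epsilon p$ on $\mathcal E$.

"*only if*") The coefficients of $s\mapsto\det((1+s)I-\mathbb L_\Gamma)$ are real polynomials in $\Gamma$. If $\varrho(\Gamma)<1$, this polynomial is monic and Hurwitz, so its coefficients are positive. Conversely, positive coefficients exclude roots $s\ge0$, while $\varrho(\Gamma)-1$ is a root. ∎

## V. Computations

Each step function gives an upper bound on the extrapolation constant. For a finite set $\mathcal K=\{\Gamma_1,\dots,\Gamma_N\}$, lower bounds come from the generalized eigenvalue problems

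$$\mu_k:=\min\Big\{\mu:\ \Gamma_0^{\otimes k}\le\mu\sum_{i=1}^N\Gamma_i^{\otimes k}\Big\}.\tag{14}$$

**Theorem V.1.** *Let $\mathcal K\subset\mathbb S_{++}$ be finite and nonempty, and let $\Gamma_0\in\mathbb S_+$ be nonzero. There is a constant $C$, depending on $\mathcal K$ and $\Gamma_0$, such that for all $k\ge2$,*

$$\mu_k^{1/k}\ \le\ c_{\mathcal K}(\Gamma_0)\ \le\ k^{C/k}\,\mu_k^{1/k}.$$

*Proof.* Let $a$ be a real generalized eigenvector for $\mu_k$. The loop of Lemma III.2 with $Q=aa^*$ satisfies $\varrho(\Gamma_0)^k=\mu_k\sum_i\varrho(\Gamma_i)^k$, and the sum is positive. This gives the first inequality. The second is proved in Appendix B. ∎

The relative error is thus $O(\log k/k)$. The eigenvector also supplies the coefficients of an FIR loop, and hence of a system (1), that attains the constant to this accuracy. In particular, if $\mu_k>1$, a scaled version of this loop is MSS on $\mathcal K$ but not at $\Gamma_0$.

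## VI. Conclusions and Discussion

When gains may be repeated without limit, spectral factorization describes exactly what stability on a compact set of covariances implies about other covariances. Geometric means give the answer when the tested covariances are positive definite and can be diagonalized by one congruence. Otherwise they can miss an arbitrarily large factor.

Two limitations should be noted. For a fixed number of channels, and in particular when each gain occurs once, our condition remains sufficient, but its necessity is not claimed. The exact condition for that class is left open. Also, the matrices in (14) have size $m^k$, so Theorem V.1 gives a convergence rate rather than an efficient algorithm for large $m$.

## References

[1] B. Bamieh and M. Filo, "An input-output approach to structured stochastic uncertainty," arXiv:1806.07473, 2018.

[2] J. Lu and R. E. Skelton, "Mean-square small gain theorem for stochastic control: Discrete-time case," *IEEE Trans. Autom. Control*, vol. 47, 2002.

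[3] N. Elia, "Remote stabilization over fading channels," *Systems Control Lett.*, vol. 54, 2005.

[4] M. Filo and B. Bamieh, "An input-output approach to structured stochastic uncertainty in continuous time," arXiv:1806.09091, 2018.

[5] "Mean-square stability and stabilizability analyses of LTI systems under spatially correlated multiplicative perturbations," arXiv:2112.05363, 2021.

[6] J. Chen, T. Qi, Y. Ding, H. Peng, J. Chen, and S. Hara, "Mean-square stability radii for stochastic robustness analysis: A frequency-domain approach," *IEEE Trans. Autom. Control*, vol. 69, pp. 5915–5930, 2024.

[7] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, 1961.

[8] M. Mosonyi, Z. Szilágyi, and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[9] P. E. Frenkel, M. Mosonyi, P. Vrana, and M. Weiner, "Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo–Ando geometric means," arXiv preprint, 2025.

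[10] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.*, 1968.

[11] H. Azad and J.-J. Loeb, "Plurisubharmonic functions and the Kempf–Ness theorem," *Bull. London Math. Soc.*, vol. 25, 1993.

[12] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I and II," *Acta Math.*, vols. 98 and 99, 1957–1958.

[13] R. R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher, and G. Weiss, "A theory of complex interpolation for families of Banach spaces," *Adv. Math.*, vol. 43, 1982.

[14] E. A. Poletsky, "Holomorphic currents," *Indiana Univ. Math. J.*, vol. 42, 1993.

[15] F. Lárusson and R. Sigurdsson, "Plurisubharmonic functions and analytic discs on manifolds," *J. Reine Angew. Math.*, vol. 501, 1998.

[16] F. Kubo and T. Ando, "Means of positive linear operators," *Math. Ann.*, vol. 246, 1980.

[17] F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press, 2010.

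[18] T. Ohsawa and K. Takegoshi, "On the extension of $L^2$ holomorphic functions," *Math. Z.*, vol. 195, 1987.

[19] J.-P. Demailly, "Regularization of closed positive currents and intersection theory," *J. Algebraic Geom.*, vol. 1, 1992.

## Appendix

### A. Proof of Lemma III.3

Decompose the representation $U\mapsto U^{\otimes k}$ of the unitary group into irreducible ones. For each equivalence class $\lambda$ that occurs, choose an isometry $V_\lambda$ onto one irreducible subspace of that class, and let $d_\lambda$ be its dimension. Put $\pi_\lambda(G):=V_\lambda^*G^{\otimes k}V_\lambda$.

Since $p(G)$ is a linear combination of entries of $G^{\otimes k}$, there are matrices $C_\lambda$ such that, for unitary $G$,

$$p(G)=\sum_\lambda\operatorname{tr}\big(C_\lambda\pi_\lambda(G)\big),\qquad G^{\otimes k}V_\lambda=V_\lambda\pi_\lambda(G).$$

A complex polynomial that vanishes on the unitary group vanishes identically, so both identities hold for all $G$. In particular, $\pi_\lambda$ is multiplicative, and $\pi_\lambda(G)\pi_\lambda(G)^*=\pi_\lambda(GG^*)$.

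With $dU$ the normalized Haar measure and $\|\cdot\|_F$ the Frobenius norm, Schur's orthogonality relations give

$$\int|p(GU)|^2\,dU=\sum_\lambda\frac{\|C_\lambda\pi_\lambda(G)\|_F^2}{d_\lambda}=\operatorname{tr}\big(\widetilde Q\,(GG^*)^{\otimes k}\big),$$

where $\widetilde Q:=\sum_\lambda d_\lambda^{-1}V_\lambda C_\lambda^*C_\lambda V_\lambda^*\ge0$. When $GG^*$ is real, $\widetilde Q$ can be replaced by its real part $Q\ge0$. This proves the upper bound.

For the lower bound, the Cauchy–Schwarz inequality gives

$$|p(G)|^2\le\Big(\sum_\lambda\sqrt{d_\lambda}\,\|C_\lambda\pi_\lambda(G)\|_F\Big)^2\le\Big(\sum_\lambda d_\lambda^2\Big)\operatorname{tr}\big(Q\Gamma^{\otimes k}\big).$$

By the orthogonality relations, the entries of the $\pi_\lambda$ are linearly independent. They are polynomials of degree $k$ in $m^2$ variables, so $\sum_\lambda d_\lambda^2\le(k+1)^{m^2}$. ∎

### B. Proof of the Upper Bound in Theorem V.1

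The argument follows Demailly's approximation method [19]. It uses this case of the Ohsawa–Takegoshi theorem [18]:

*For each open ball $B\subset\mathbb C^d$ there is a constant $C_B$ with the following property. If $u$ is plurisubharmonic on $B$, $a\in B$ and $u(a)>-\infty$, then some analytic function $F$ on $B$ satisfies $F(a)=1$ and $\int_B|F|^2e^{-u}\le C_Be^{-u(a)}$.*

Since $c_{\mathcal K}(\Gamma_0)\ge\mu_1>0$, we may rescale $\Gamma_0$ so that $c_{\mathcal K}(\Gamma_0)=1$. We must show that $\mu_k\ge k^{-C}$. Every $\mu_k$ is positive, so only large $k$ need be considered. Below, $C$ denotes constants depending only on $\mathcal K$ and $\Gamma_0$.

Let $d=m^2$, and let $K$ and $G_0$ be as in the proof of Theorem III.4, where we showed that $G_0\in\widehat K$. Fix an open ball $B$, centered at the origin, containing $2K$ and $G_0$.

Choose a loop with $\max_{\mathcal K}\varrho=1$ and $\varrho(\Gamma_0)^k\ge\frac12$. By Lemma III.1 and continuity, $u(G):=k\log\varrho(GG^*)$ is plurisubharmonic. Hence there is an analytic $F$ with

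$$F(G_0)=1,\qquad\int_B|F(G)|^2\,\varrho(GG^*)^{-k}\,dG\le C.$$

Let $r\in\{2/3,\,3/2\}$ and $G\in K$. The inverses of members of $K$ are uniformly bounded. Therefore every $G'$ within distance $1/k$ of $rG$ satisfies $G'G'^*\le r^2(1+C/k)GG^*$, and so $\varrho(G'G'^*)^k\le Cr^{2k}$. The mean value inequality for $|F|^2$ on this small ball gives

$$|F(rG)|\le Ck^dr^k.$$

Expand $F=\sum_jF_j$ into homogeneous polynomials. Taking Fourier coefficients of $\theta\mapsto F(re^{i\theta}G)$ and choosing the better value of $r$ yields

$$|F_j(G_0)|\le\max_K|F_j|\le Ck^d\,(2/3)^{|j-k|}.$$

For a suitable constant $C_1$, the terms with $|j-k|>C_1\log k$ contribute at most $\frac12$ to $\sum_jF_j(G_0)=1$. For large $k$, some $j$ with $|j-k|\le C_1\log k$ therefore has $|F_j(G_0)|\ge1/k$. Lemma III.3, applied to $F_j$, gives $Q\ge0$ with

$$\operatorname{tr}(Q\Gamma_0^{\otimes j})\ge k^{-2}(j+1)^{-d},\qquad\operatorname{tr}(Q\Gamma_i^{\otimes j})\le Ck^{2d}\quad(1\le i\le N).$$

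By (14), $\mu_j\ge k^{-C}$.

It remains to pass from this degree $j$ to a prescribed one. Taking a partial trace in (14) gives $\mu_{l+1}\ge\beta\mu_l$ for all $l$, where $\beta:=\operatorname{tr}\Gamma_0/\max_{1\le i\le N}\operatorname{tr}\Gamma_i>0$. Given a large integer $k'$, apply the argument above with $k=k'-\lceil C_1\log k'\rceil$. Then $0\le k'-j\le2C_1\log k'+1$, and hence

$$\mu_{k'}\ge\beta^{\,k'-j}\mu_j\ge(k')^{-C}.\qquad∎$$
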